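# What Is the Sketch Worth? Tight Trade-offs between Parameters, Pooling Degree and Directory Bits in Embedding Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding compressors such as CAFE keep a sketch that records which features are hot, and give those features private rows. A hashed table keeps no such directory, yet training can still steer its rows toward important features. This paper asks how much memory the directory saves. We answer for the weighted reconstruction of independent isotropic targets, and for all embedding layers that are polynomials of degree $r$ in their trainable parameters. With $b$ directory bits per hot feature, $\Theta\big(k(d+(d2^{-b}/\varepsilon)^{1/r})\big)$ parameters are necessary and sufficient to come within a factor $1+\varepsilon$ of an ideal table with $k$ rows of dimension $d$ on every importance profile. For $n$ features with Zipf exponent $z\in[1,3/2]$, matching the ideal table without a directory multiplies the memory by $\Theta(1+(dL)^{1/r}/d)$, where $L=\Theta(\min\{1/(z-1),\ln(n/k)\})$. For linear layers the factor is $(1+o(1))L$, and a single hash function attains it. Thus no way of adding hashed rows can replace the sketch, while multiplying by one trainable scalar can, up to a constant factor, whenever $L=O(d)$.

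## 1 Introduction

### 1.1 Background and Motivation

Recommendation models attach a vector to each of many millions of categorical features, and a few of these features matter far more than the rest. CAFE, by Zhang et al. [1], exploits this skew. Its HotSketch identifies hot features, which receive exclusive rows. The other features read one hashed row or the sum of two. The sketch occupies twelve words per hot feature, compared with sixteen for the row itself on the Criteo dataset.

It is not obvious that this expense is necessary. When features share a row, minimizing the loss already pulls the row toward the most important of them. With several hash functions, the optimizer can fit all hot features exactly without being told which they are. This raises the following question.

> How much larger must a table be if it does not know its hot features, and does the answer depend on how hashed rows are pooled?

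### 1.2 Limitations of Prior Art

**Analyses of particular layers.** The analysis in [1] bounds the probability that HotSketch retains a feature, but not the benefit of retaining it. Existing analyses of hashed tables give guarantees for specific linear schemes [2, 7, 8, 9]. The accuracy of multiplicative schemes [3, 4, 5] has mainly been compared by experiment. We know of no lower bound that covers all such layers.

**Analyses of random projections.** The error of dense sub-Gaussian sketches is known precisely [10], and random orthonormal sketches are minimax optimal for general matrices [11]. An importance profile is a diagonal matrix, so a structured hashing scheme could conceivably do better. These results also do not address nonlinear pooling or directories.

### 1.3 Our Proposed Method

Whatever is written into a shared table for the hot features leaks into the long tail. Let $L$ be the total importance of the tail, divided by $k$ times the importance of the $k$-th feature. To match an ideal $k$-row table, a layer must keep its leakage at about $1/L$. A linear layer with $m$ rows leaks about $k/m$, while a product of $r$ tables leaks about $(k/m)^r$.

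We use this observation in a gated hash embedding (GHE), which multiplies one row by $r-1$ hashed scalars. Our main result is that no polynomial layer does better by more than a constant factor.

Table 1 summarizes the Zipf case. The *price* is the factor by which a layer must exceed the ideal table's parameter count to match its error.

**Table 1. The price of not knowing the hot features.**

| Layer | Price |
|---|---|
| Best linear layer, no directory | $(1+o(1))L$ |
| Element-wise product of two hashed tables | $\Theta(\sqrt L)$ |
| Best layer of degree $r$, no directory | $\Theta(1+(dL)^{1/r}/d)$ |
| Linear layer, about $\log_2L$ directory bits per hot feature | $\Theta(1)$ |

### 1.4 Main Contribution

- We determine the trade-off between parameters, degree, directory bits and accuracy for arbitrary profiles (Theorem 3.5).
- We determine the price on every Zipf-like profile, for finite $n$ and every $d$ (Theorem 3.6).
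- We prove a lower bound with no hidden constants for all directory-free linear layers, and show that plain hashing meets it asymptotically (Lemma 3.8 and Theorem 3.9).

These results concern what a layer can represent at its best parameters. We make no claim that SGD finds those parameters.

## 2 Preliminary

Section 2.1 defines the layers, and Section 2.2 defines their error.

### 2.1 Embedding Layers

There are $n$ features, with importance *profile* $w_1\ge\dots\ge w_n>0$. The feature of rank $i$ has ID $\pi(i)$, where $\pi$ is a uniformly random permutation of $[n]$.

A **$(P,r,B)$-layer**, with $P,r\ge1$, consists of:

- a *directory* $\sigma$, which maps the ranking $\pi$ to a value $s\in[2^B]$;
- for each ID $a$ and each value $s$, a polynomial map $F^s_a:\mathbb R^P\to\mathbb R^d$ of degree at most $r$.

With parameters $x\in\mathbb R^P$, the feature of rank $i$ receives the embedding
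$$E_i(x)=F^{\sigma(\pi)}_{\pi(i)}(x).$$

The polynomials are free of charge. They may depend on the profile and may read any number of parameters. A layer may also be randomized, for example through fully random hash functions. By averaging, it suffices to prove lower bounds for deterministic layers.

The hashing trick [2], ROBE [6] and sums of hashed rows have $r=1$ and $B=0$. CAFE, including its multi-level version, has $r=1$, with the sketch serving as the directory. Weighted hash embeddings [3] and the multiplicative Q-R trick [4] have $r=2$. A tensor train with $r$ cores [5] has degree $r$.

### 2.2 Distortion and Price

The targets $\theta_1,\dots,\theta_n$ represent the uncompressed table. They are independent of each other, of $\pi$ and of the layer's randomness. They are uniform on the unit sphere of $\mathbb R^d$, or alternatively on the cube $\{\pm d^{-1/2}\}^d$. In both cases $\langle\theta_i,y\rangle$ is symmetric with variance $\|y\|^2/d$, and its even moments are at most those of a Gaussian with that variance.

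The **distortion** of a layer is
$$D=\mathbb E\,\inf_x\sum_{i=1}^n w_i\|\theta_i-E_i(x)\|^2 .$$

The *ideal table* stores the top $k$ targets exactly and returns zero for the rest. It has $kd$ parameters and distortion $W_k=\sum_{i>k}w_i$. By the Eckart–Young theorem, no linear layer of that size does better, whatever its directory.

Let $P^*$ be the least $P$ for which some $(P,r,B)$-layer has $D\le W_k$. The **price** is $P^*/(kd)$.

**Table 2. Further notation.**

| Symbol | Meaning |
|---|---|
| $b=B/k$ | Directory bits per hot feature |
| $L=W_k/(kw_k)$ | Tail ratio |
| $f_i(x)=\langle\theta_i,E_i(x)\rangle$ | Alignment of rank $i$ with its target |
| $c_r=2e(r+1)$ | A recurring constant |

A profile is **Zipf-like** if $iw_i$ is non-increasing and $i^{3/2}w_i$ is non-decreasing. This includes $w_i=i^{-z}$ for $1\le z\le3/2$, and hence the exponents 1.05 and 1.1 measured in [1]. For $w_i=i^{-z}$ and $n\ge2k$, comparison with $\int_1^{n/k}u^{-z}du$ gives
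$$L=\Theta(\min\{1/(z-1),\ \ln(n/k)\}).$$

## 3 GHE Design

### 3.1 GHE Overview

**Rationale:** A product vanishes as soon as one factor does. A few tables of scalars can therefore act as a Bloom filter [12] stored in the trainable parameters. Scaling hashed rows by trainable scalars is due to Svenstrup et al. [3].

**Data structure:** GHE has a table $Y\in\mathbb R^{m\times d}$ and gate arrays $g_1,\dots,g_{r-1}\in\mathbb R^G$, so $P=md+(r-1)G$. It returns
$$F_a^s=\mathbf 1[a\in U_s]\cdot\prod_{j=1}^{r-1}g_j[h_j(a)]\cdot Y^\top\phi_a .$$
The $h_j$ are random hash functions, and the sets $U_s$ are defined below. In the *sparse* version, $\phi_a$ is a random standard basis vector, so a lookup reads one row and $r-1$ scalars. In the *dense* version, $\phi_a$ is a standard Gaussian vector. All these choices are independent.

**Setting the gates:** Fix $K\ge2$ and call the top $K$ features *protected*. Set a gate to 1 if a protected feature hashes to it, and to 0 otherwise.

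### 3.2 The Directory

We use a random-set filter in the spirit of Carter et al. [13]. For $s\in[2^B]$, the set $U_s$ contains each ID independently with probability $s^{-1/K}$. In particular, $U_1=[n]$. The directory stores the largest $s$ such that $U_s$ contains every protected ID.

**Lemma 3.1.** *The multiplier in front of $Y^\top\phi_a$ is 1 for every protected feature. For any other feature it is 0 or 1, and it is 1 with probability at most $2\cdot2^{-B/K}(K/G)^{r-1}$.*

*Proof.* The events that $U_s$ contains all protected IDs are independent, with probabilities $1/s$. Hence $s$ is stored with probability
$$\frac1s\prod_{t=s+1}^{2^B}\Big(1-\frac1t\Big)=2^{-B}.$$
An unprotected ID lies in the selected set with probability
$$2^{-B}\sum_ss^{-1/K}\le\frac K{K-1}2^{-B/K}.$$
Independently, it passes each gate with probability at most $K/G$. ∎

### 3.3 Theoretical Analysis

#### 3.3.1 Limits of Polynomial Layers

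The lower bounds rest on a standard fact about finite-dimensional function spaces.

**Lemma 3.2.** *Let $\mathcal V$ be a space of bounded random variables of dimension at most $\Delta$. There is $Z\ge0$ with $\mathbb EZ\le\Delta$ such that, almost surely, $\xi^2\le Z\,\mathbb E\xi^2$ for all $\xi\in\mathcal V$ simultaneously.*

*Proof.* The elements with zero second moment form a finite-dimensional subspace, so almost surely they all vanish. Take an orthonormal basis $\xi_1,\xi_2,\dots$ of a complement, put $Z=\sum_j\xi_j^2$, and apply Cauchy–Schwarz. ∎

Let $\tau_{J,q}(x)$ be the $q$-th largest of $|f_1(x)|,\dots,|f_J(x)|$, and let
$$N_M(x)=\frac1M\sum_{i\le M}\|E_i(x)\|^2 .$$
The next lemma says that fitting $q$ features forces leakage into the others.

**Lemma 3.3.** *For $q\le J\le M\le n$, there is $Z\ge0$ such that, almost surely, $\tau_{J,q}(x)^2\le ZN_M(x)/d$ for all $x$, and*
$$\mathbb EZ\le\frac{eJ}q\,2^{B/q}\,\big(e(1+P/q)\big)^r .$$

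*Proof.* Condition on the unordered set $\{\pi(1),\dots,\pi(M)\}$. For each $s\in[2^B]$, define $f_i^s$ and $N^s_M$ using $F^s$, whether or not $\sigma(\pi)=s$. Then $N_M^s(x)$ is deterministic.

For a $q$-subset $Q\subseteq[J]$, put $\xi_x=\prod_{i\in Q}f^s_i(x)$. This is a polynomial of degree at most $rq$ in $x$ with random coefficients. The variables $\xi_x$ therefore span a space of dimension at most
$$\binom{P+rq}{rq}\le\big(e(1+P/q)\big)^{rq}.$$

The IDs $\pi(i)$ with $i\in Q$ form a uniform $q$-subset of the $M$ conditioned IDs. Maclaurin's inequality gives
$$\mathbb E\xi_x^2=d^{-q}\,\mathbb E\prod_{i\in Q}\|F^s_{\pi(i)}(x)\|^2\le\big(N^s_M(x)/d\big)^q .$$

Let $Z_{s,Q}$ be the variable from Lemma 3.2, and put $Z=(\sum_{s,Q}Z_{s,Q})^{1/q}$. Given $x$, take $s=\sigma(\pi)$ and let $Q$ index the $q$ largest values $|f_i(x)|$ with $i\le J$. Then
$$\tau_{J,q}(x)^{2q}\le\xi_x^2\le\big(ZN_M(x)/d\big)^q.$$
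There are at most $2^B(eJ/q)^q$ pairs $(s,Q)$, so Jensen's inequality gives the bound on $\mathbb EZ$. ∎

**Lemma 3.4.** *For fixed $u_1,\dots,u_n\in[0,u]$, there is $V\ge0$ with $\mathbb EV\le c_ruP/d$ such that, almost surely, for all $x$,*
$$\sum_iu_i\big(2f_i(x)-\tfrac12\|E_i(x)\|^2\big)\le V.$$

*Proof.* Condition on $\pi$, which fixes the directory. Put $S=\sum u_if_i$ and $R=\sum u_i\|E_i\|^2$. Comparing moments with a Gaussian gives, for each $x$,
$$\mathbb ES^{2P}\le(2P-1)!!\,(uR/d)^P\le(PuR/d)^P.$$

The variables $S(x)^P$ span a space of dimension at most $\binom{P+rP}P\le(e(r+1))^P$. By Lemma 3.2, $S^2\le Z^{1/P}PuR/d$ for all $x$, where $\mathbb EZ^{1/P}\le e(r+1)$. Maximizing over $R\ge0$ gives
$$2S-R/2\le 2Z^{1/P}Pu/d=:V. \qquad∎$$

#### 3.3.2 Arbitrary Profiles

**Theorem 3.5.** *Let $k\ge2$, $0<\varepsilon\le1/4$, and $T=\max\{d,(d2^{-b}/\varepsilon)^{1/r}\}$.*

*(a) Dense GHE with at most $5rkT$ parameters has $D\le(1+\varepsilon)W_k$ on every profile.*

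*(b) For all sufficiently large $n$, there is a profile on which every $(P,r,B)$-layer with $D\le(1+\varepsilon)W_k$ has $P\ge ckT$. Here $c>0$ depends only on $r$.*

*Proof.* (a) Take $K=k$, $m=\lceil4kT/d\rceil$ and $G=\lceil kT\rceil$. Let $\Phi$ and $\Theta$ have rows $\phi_{\pi(i)}$ and $\theta_i$ for $i\le k$. Set $Y=\Phi^\top(\Phi\Phi^\top)^{-1}\Theta$, which reproduces the protected targets exactly.

The inverse Wishart mean is $\mathbb E(\Phi\Phi^\top)^{-1}=I/(m-k-1)$. An unprotected ID therefore has
$$\mathbb E\|Y^\top\phi_a\|^2=\frac k{m-k-1}\le\frac d{2T}.$$
By Lemma 3.1, its embedding has expected squared norm at most $2^{-b}d/T^r\le\varepsilon$. Its target is independent of its embedding, so its expected error is at most $1+\varepsilon$.

(b) Let $w_i=8n$ for $i\le k$ and $w_i=1$ otherwise. We may assume $P\le kT$. Lemma 3.4, applied to the top $k$ ranks, gives $2n\ge D\ge8n(k-c_rP/d)$. Hence $P\ge kd/(2c_r)$.

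Take $Z$ from Lemma 3.3 with $q=J=k$ and $M=n$. Then
$$\mathbb EZ\le\Delta:=e\,2^b\big(e(1+P/k)\big)^r.$$
Take $V$ from Lemma 3.4 with $u_i=\mathbf 1[i>k]$. For any $x$ there are two cases.

- Some $i\le k$ has $\|\theta_i-E_i\|\ge1/2$. Then the loss is at least $2n$.
- Every $i\le k$ has $\|\theta_i-E_i\|<1/2$, so $f_i\ge1/2$ and $\|E_i\|\le3/2$. Then $N_n\ge d/(4Z)$, and the loss is at least
$$n-k-V+\tfrac12\sum_{i>k}\|E_i\|^2\ \ge\ n+\frac{nd}{8Z}-V-3k .$$

Since $Z\le2\Delta$ with probability at least $1/2$,
$$1+\varepsilon\ \ge\ \frac Dn\ \ge\ 1+\frac12\min\Big\{1,\frac d{16\Delta}\Big\}-\frac{c_rkT+3k}n .$$
For large $n$, the last fraction is below $\varepsilon/2$. As $3\varepsilon<1$, this forces $\Delta>d/(48\varepsilon)$. Finally, $1+P/k\le(2c_r+1)P/k$, which gives $P\ge ck(d2^{-b}/\varepsilon)^{1/r}$. ∎

#### 3.3.3 Zipf-like Profiles

A Zipf profile has no sharp boundary between hot and cold. A layer may abandon some hot features and partly fit many others, and the lower bound must exclude all such compromises.

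**Theorem 3.6.** *Fix $r\ge1$ and $0<\gamma\le1/2$. There are $c,C>0$, depending only on $r$ and $\gamma$, such that for every Zipf-like profile, all $d$ and $B$, and $1/\gamma\le k\le n/2$,*
$$ck\Big(d+\big(dL\,2^{-(1+\gamma)b}\big)^{1/r}\Big)\ \le\ P^*\ \le\ Ck\Big(d+\big(dL\,2^{-(1-\gamma)b}\big)^{1/r}\Big).$$
*Sparse GHE attains the upper bound.*

*Proof of the upper bound.* Put
$$K=k+\lfloor\gamma k\rfloor,\qquad A=64/\gamma,\qquad T=\max\{d,(dL2^{-B/K})^{1/r}\}.$$
Take $m=\lceil AkT/d\rceil$ and $G=\lceil AkT\rceil$. Then $P\le2rAkT$ and $B/K\ge(1-\gamma)b$, so the size is as claimed.

Store in each row the target of the best-ranked protected feature hashed to it, or zero if there is none. A protected feature of rank $i$ loses its row with probability at most $i/m$, and then has expected error 2. Since $w_i\le w_K(K/i)^{3/2}$, the protected features contribute at most
$$\frac2m\sum_{i\le K}iw_i\le\frac{4K^2w_K}m.$$

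By Lemma 3.1, every other feature has expected error at most $1+\eta$, where
$$\eta=2\cdot2^{-B/K}\,\frac Km\Big(\frac KG\Big)^{r-1}\le\frac4{AL}.$$
We also have $W_K\le W_k-\gamma kw_K/2$ and $W_K\le kw_kL\le3kw_KL$. Therefore
$$D-W_k\le kw_K\Big(\frac{16}A+\frac{12}A-\frac\gamma2\Big)<0. \qquad∎$$

*Proof of the lower bound.* Scale the profile so that $w_k=1$, and put $v_i=\min\{w_i,1\}$. Then $v_i\le k/i$ and $\sum_iv_i=k+kL$. Define the gain
$$\mathcal G(x)=\sum_iv_i\big(2f_i(x)-\|E_i(x)\|^2\big).$$
Since $D\ge k+kL-\mathbb E\sup_x\mathcal G$, a layer with $D\le W_k=kL$ satisfies
$$\mathbb E\sup_x\mathcal G\ge k.\tag{1}$$
Lemma 3.4 now gives $P\ge kd/c_r$.

At the end we choose an integer $j_0\ge1$ and $\varepsilon>0$, both depending only on $r$ and $\gamma$. Put $L_0=\max\{2^{j_0},(2/\varepsilon)^4\}$. If $L<L_0$, then $(dL)^{1/r}\le L_0d$ and we are done. Otherwise, set
$$q=\lceil k/(1+\gamma)\rceil\in[k/2,k],\qquad X_1=2^{B/q},\qquad X_2=\max\{1,P/q\}.$$
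We have $X_1\le2^{(1+\gamma)b}$ and $X_2\le c_rP/k$. It therefore suffices to derive a contradiction from
$$X_1X_2^r\le\varepsilon dL.\tag{2}$$

**Step 1: the tail penalizes leakage.** Let $\ell=\lfloor\log_2L\rfloor$ and $M_0=2^\ell k$, so that $kL/2<M_0\le kL<n$. Put $p_M=M(v_M-v_{M+1})\ge0$, with $v_{n+1}=0$. Summation by parts gives
$$R(x):=\frac1k\sum_iv_i\|E_i(x)\|^2=\frac1k\sum_Mp_MN_M(x)$$
and
$$\sum_{M\ge M_0}p_M\ge\sum_{i>M_0}v_i\ge kL-k\ln L\ge kL/2 .$$
Let $\bar N$ be the average of $N_M$ over $M\ge M_0$, with weights proportional to $p_M$. Then $\bar N\le2R/L$.

**Step 2: bounds on order statistics.** Consider integers $q'\le J\le M_0$, where $q'=tq$ and $1\le t\le2L^{3/4}$. The choice of $L_0$ gives $t\le\varepsilon dL$. Bernoulli's inequality gives $X_1^{1/t}\le2\max\{1,X_1/t\}$. Hence, by (2),
$$2^{B/q'}\big(e(1+P/q')\big)^r\le2(2e)^r\max\{1,X_1X_2^r/t\}\le2(2e)^r\varepsilon dL/t .$$

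For each $M\ge M_0$, Lemma 3.3 gives $\tau_{J,q'}\le\sqrt{Z_MN_M/d}$. Average these inequalities with the weights of Step 1 and apply Cauchy–Schwarz. This gives $\tau_{J,q'}^2\le\bar Z\bar N/d$, where $\bar Z$ is the corresponding average of the $Z_M$. With $Z=2\bar Z/(dL)$ and $C_1=8e(2e)^r$, we obtain
$$\tau_{J,q'}(x)^2\le Z\,R(x)\ \text{ for all }x,\qquad\mathbb EZ\le\frac{C_1\varepsilon J}{kt^2}.\tag{3}$$

**Step 3: three ranges of ranks.** Let $\beta=\gamma/4$ and $a_i=2f_i-(1-\beta)\|E_i\|^2$. Then
$$\mathcal G=\sum_iv_ia_i-\beta kR,\qquad a_i\le\min\Big\{\frac1{1-\beta},\ 2|f_i|\Big\}.$$

*Ranks up to $2^{j_0}k$.* Use (3) with $J=2^{j_0}k$ and $q'=q$, and call the resulting variable $Z_{(0)}$. Then $\mathbb EZ_{(0)}\le C_1\varepsilon2^{j_0}$. At most $q-1\le k/(1+\gamma)$ of these ranks have $|f_i|>\tau_{J,q}$. Since $1/((1+\gamma)(1-\beta))\le1-\gamma/3$, this range contributes to $\sum v_ia_i$ at most
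$$(1-\gamma/3)k+2k\,2^{j_0}\sqrt{Z_{(0)}R}.$$

*Ranks in $(2^{j-1}k,2^jk]$, for $j_0<j\le\ell$.* Use (3) with $J=2^jk$ and $q'=\lceil2^{3j/4}q\rceil$. The resulting variable has $\mathbb EZ_{(j)}\le C_1\varepsilon2^{-j/2}$. Here $v_i\le2^{1-j}$, and at most $2^{3j/4}k$ ranks have $|f_i|>\tau_{J,q'}$. This block contributes at most
$$4k\,2^{-j/4}+2k\sqrt{Z_{(j)}R}.$$

*Ranks above $M_0$.* Here $v_i\le2/L$, and (2) implies $P/d\le\varepsilon kL$. By Lemma 3.4, this range contributes at most a variable $V$ with $\mathbb EV\le2c_r\varepsilon k$.

**Step 4: combining the ranges.** Put
$$H=2^{j_0}\sqrt{Z_{(0)}}+\sum_{j_0<j\le\ell}\sqrt{Z_{(j)}}.$$
Minkowski's inequality gives $\mathbb EH^2\le C_1\varepsilon(2^{3j_0/2}+6)^2$. Since $2H\sqrt R-\beta R\le H^2/\beta$ for every $R\ge0$,
$$\frac1k\,\mathbb E\sup_x\mathcal G\le1-\frac\gamma3+4\sum_{j>j_0}2^{-j/4}+\frac{C_1\varepsilon(2^{3j_0/2}+6)^2}\beta+2c_r\varepsilon .$$
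Choose $j_0$ so that $4\sum_{j>j_0}2^{-j/4}\le\gamma/9$. Then choose $\varepsilon$ so that the last two terms total at most $\gamma/9$. The right side is below 1, contradicting (1). ∎

**Corollary 3.7.** *Under the assumptions of Theorem 3.6:*

*(a) Without a directory, the price is $\Theta(1+(dL)^{1/r}/d)$. It is bounded if and only if $L=O(d^{r-1})$.*

*(b) For linear layers, a bounded price requires $b\ge(\log_2L)/(1+\gamma)-O(1)$, and $b\ge(\log_2L)/(1-\gamma)$ suffices.*

*(c) For cube targets, the element-wise product of two independently hashed tables has price $\Theta(\sqrt L)$ in every dimension.*

*Proof.* Parts (a) and (b) are special cases of the theorem.

For (c), note that $L\ge2^{-3/2}$, and let each table have $m$ rows. Each output coordinate has its own $2m$ parameters. If $D\le W_k$, some coordinate has distortion at most $W_k/d$. After scaling by $\sqrt d$, part (a) with $d=1$ and $r=2$ gives $m=\Omega(k\sqrt L)$.

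Conversely, use all-ones and all-zeros rows of the second table as gates. The upper-bound proof then applies with $G=m=\lceil Ak\max\{1,\sqrt L\}\rceil$. ∎

**Discussion:** The element-wise product spends $d$ parameters on each gate, where one would suffice. For a linear layer at $z=1$, part (b) shows that the directory needs only about $\log_2\ln(n/k)$ bits per hot feature. This counts what must be stored to serve embeddings. HotSketch additionally discovers the hot features during training.

#### 3.3.4 Sharp Constants for Linear Layers

In this section $r=1$ and $B=0$. For a profile $v$, write
$$\psi_v(\lambda)=\sum_i\frac{v_i\lambda}{v_i+\lambda}.$$
This expression describes the error of dense sub-Gaussian sketches in [10]. We show that it also bounds every linear layer from below, however the layer is structured.

**Lemma 3.8.** *Let $v$ be a profile with $v_i\le w_i$ and $v_i\le\rho v_{i+1}$ for all $i$. If $\lambda>0$ and $P/d\le\psi_v(\lambda)/\lambda$, then $D\ge\psi_v(\lambda)/\rho$.*

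*Proof.* Replacing $w$ by $v$ can only lower $D$. Write $F_a(x)=S_ax+o_a$. Stack the blocks $\sqrt{v_i}\,S_{\pi(i)}$ into a matrix $S$, and let $\Pi$ be the orthogonal projector onto its range. The targets are centered with covariance $I/d$, so the offsets $o_a$ only add error. Thus
$$D\ge\frac1d\,\mathbb E\sum_iv_i\operatorname{tr}(I-\Pi_{ii}),\qquad\sum_i\operatorname{tr}\Pi_{ii}\le P,$$
where $\Pi_{ii}$ is the $i$-th diagonal block.

We replace $\Pi$ by $S(\delta I+S^\top S)^{-1}S^\top$, which also has trace at most $P$. The bound below does not depend on $\delta$, so we may let $\delta\downarrow0$ at the end.

Fix an ID $a$ and the relative order of the other IDs. The rank $j$ of $a$ is still uniform on $[n]$. When that rank is $j$, put
$$A_j=\delta I+\sum_{i\ne j}v_iS_{\pi(i)}^\top S_{\pi(i)},\qquad Q_j=S_aA_j^{-1}S_a^\top .$$
The Woodbury identity gives $I-\Pi_{jj}=(I+v_jQ_j)^{-1}$.

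The $t$-th of the other IDs has weight $v_t$ or $v_{t+1}$, and has weight $v_t$ when $j=n$. Hence $A_j\preceq A_n\preceq\rho A_j$, and so $Q_n\preceq Q_j\preceq\rho Q_n$.

Let $u$ be a uniformly chosen eigenvalue of $Q_n$, with $a$ and the order of the other IDs also uniform. Monotonicity of eigenvalues and averaging over $j$ give
$$P/d\ge\mathbb E\mu(u),\qquad\rho D\ge\mathbb E\nu(u),$$
where
$$\mu(u)=\sum_j\frac{v_ju}{1+v_ju},\qquad\nu(u)=\sum_j\frac{v_j}{1+v_ju}.$$

The function $\nu\circ\mu^{-1}$ is decreasing. Its slope $\nu'/\mu'$ is minus the mean of $v_j$ under weights proportional to $v_j/(1+v_ju)^2$. The derivative of this mean in $u$ is the covariance of $v_j$ and $-2v_j/(1+v_ju)$, which is non-positive. So $\nu\circ\mu^{-1}$ is convex.

By assumption, $\mathbb E\mu(u)\le\mu(1/\lambda)$. Jensen's inequality gives $\rho D\ge\nu(1/\lambda)=\psi_v(\lambda)$. ∎

**Theorem 3.9.** *Let $w_i=i^{-z}$, $r=1$ and $B=0$.*

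*(a) Along any sequence of instances with $z\in[1,3/2]$, $L\to\infty$ and $k/L\to\infty$, the price is $(1+o(1))L$.*

*(b) Fix $z\in(1,2)$, and put $\alpha=1/z$ and $\kappa=\pi\alpha/\sin(\pi\alpha)$. As $k\to\infty$ and $n/k\to\infty$,*
$$\kappa\big((z-1)\kappa\big)^{\frac1{z-1}}-o(1)\ \le\ \frac{P^*}{kd}\ \le\ \Gamma(1-\alpha)\Big(\frac{(z-1)\kappa\,\Gamma(2-z)}{\Gamma(\alpha)}\Big)^{\frac1{z-1}}+o(1).$$

*Both upper bounds are achieved by one table with one hash function.*

*Proof.* Rescale to $w_i=(k/i)^z$, so that $W_k=kL$, and fix $\lambda>0$.

In case (a), we necessarily have $z\to1$ and $n/k\to\infty$. Write
$$\psi_w(\lambda)-W_k=\sum_{i\le k}\frac{w_i\lambda}{w_i+\lambda}-\sum_{i>k}\frac{w_i^2}{w_i+\lambda}.$$
The terms of the two sums are bounded by $\lambda$ and $(k/i)^2/\lambda$ respectively. Dominated convergence gives
$$\frac{\psi_w(\lambda)-W_k}k\to\int_0^1\frac{\lambda\,du}{1+\lambda u}-\int_1^\infty\frac{du}{u(1+\lambda u)}=\ln\lambda.\tag{4}$$

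In case (b), $L\to1/(z-1)$. Since $\int_0^\infty du/(1+u^z)=\kappa$, the left side of (4) tends to $\kappa\lambda^{1-\alpha}-1/(z-1)$.

**Lower bounds.** Take any $\lambda$ for which the limit is positive. Let $t=\lceil\sqrt{kL}\rceil$ and $v_i=\min\{w_i,w_t\}$. We may take $\rho=1+O(1/t)$, and we have $\psi_v(\lambda)\ge\psi_w(\lambda)-t\lambda$.

Both $t$ and $kL/t$ are $o(k)$, so eventually $\psi_v(\lambda)/\rho>W_k$. Lemma 3.8 then excludes every layer with $P/d\le kL/\lambda$. Let $\lambda$ decrease to 1 in case (a), and to $((z-1)\kappa)^{-z/(z-1)}$ in case (b).

**Distortion of plain hashing.** With $m$ rows, the best value for a row is the weighted mean of the targets hashed to it. Hence
$$D=\sum_i\mathbb E\,\frac{w_i\Lambda_i}{w_i+\Lambda_i},\tag{5}$$
where $\Lambda_i$ is the total weight of the other features sharing a row with feature $i$.

**Upper bound in (a).** Fix $\lambda<1$ and $0<\varepsilon<\min\{1,\ln(1/\lambda)\}$. Put $t=\lceil\varepsilon k\rceil$ and
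$$m=\lceil W_t/\lambda\rceil=(1+o(1))kL/\lambda.$$
The map $y\mapsto w_iy/(w_i+y)$ is increasing, concave, subadditive and at most $\min\{w_i,y\}$. Split $\Lambda_i$ into the contributions of ranks above $t$ and ranks at most $t$. The first has mean at most $\lambda$, so
$$D\le\psi_w(\lambda)+\frac1m\sum_i\sum_{j\le t,\,j\ne i}\min\{w_i,w_j\}\le\psi_w(\lambda)+\frac{tW_t+4k^2}m .$$
Here we used $\sum_{i\le k}iw_i\le2k^2$. By (4), $D\le W_k+k(\ln\lambda+\varepsilon+o(1))$, which is eventually below $W_k$. Now let $\lambda\uparrow1$.

**Upper bound in (b).** Return to $w_i=i^{-z}$. Each $\Lambda_i$ is stochastically dominated by $\Lambda=\sum_{j\ge1}\chi_jj^{-z}$, where the $\chi_j$ are independent Bernoulli$(1/m)$ variables. Comparing the sum in (5) with an integral gives $D\le\kappa\,\mathbb E\Lambda^{1-\alpha}$.

We have $1-y/m\ge e^{-y/(m-1)}$ for $y\in[0,1]$, and $\sum_j(1-e^{-sj^{-z}})\le\Gamma(1-\alpha)s^\alpha$. Therefore
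$$\mathbb Ee^{-s\Lambda}\ge\exp\big(-\Gamma(1-\alpha)s^\alpha/(m-1)\big).$$
Insert this into the identity
$$y^p=\frac p{\Gamma(1-p)}\int_0^\infty(1-e^{-sy})s^{-1-p}ds$$
with $y=\Lambda$ and $p=1-\alpha<\alpha$. We obtain
$$D\le\frac{\kappa\,\Gamma(2-z)}{\Gamma(\alpha)}\Big(\frac{\Gamma(1-\alpha)}{m-1}\Big)^{z-1}.$$
Comparing with $W_k=(1+o(1))k^{1-z}/(z-1)$ gives the stated bound on $m/k$. ∎

## 4 Numerical Results

Table 3 evaluates Theorem 3.9(b), with both bounds rounded outward. These are values of the formulas, not training experiments.

**Table 3. Limiting price of linear layers without a directory.**

| Zipf exponent | Every linear layer needs | One hash function achieves |
|---|---|---|
| 1.05 (Criteo fit in [1]) | 21.6 | 22.8 |
| 1.1 (CriteoTB fit in [1]) | 11.6 | 12.9 |
| 1.5 | 3.5 | 6.8 |

At the two fitted exponents, knowing the hot features saves a factor of more than 11 in parameters. Plain hashing uses at most 6% and 11% more parameters, respectively, than the best directory-free linear scheme.

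These figures take $n/k\to\infty$. A finite vocabulary has a shorter tail, with $L\le\ln(n/k)$. For a given finite profile, Lemma 3.8 and equation (5) provide bounds directly.

## 5 Related Work

### 5.1 Embedding Compression

**Linear layers:** Weinberger et al. [2] analyze feature hashing through inner-product preservation, and Coleman et al. [9] extend this approach to tables shared between fields. Desai and Shrivastava derive upper bounds from Johnson–Lindenstrauss transforms [7] and compare parameter sharing with pruning [8]. Lemma 3.8 gives a lower bound, for our distortion measure, that covers all such layers at once.

**Multiplicative layers:** GHE combines the trainable weights of [3] with the products of [4], and we claim little novelty for the architecture. Our contribution is to determine its memory requirement and to prove it optimal among all polynomial layers of the same degree, including tensor trains [5].

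### 5.2 Sketching and Dimension Arguments

**Random projections:** The function $\psi$ and the rank-one update technique are standard in random matrix theory, and Dereziński et al. [10] use them for sketching. Epperly and Webber [11] prove minimax optimality of random orthonormal sketches over general matrices. Lemma 3.8 applies to each fixed profile and randomizes only the order of its entries.

**Dimension counting:** Bounding a maximum through the dimension of a space of powers, as in Lemma 3.4, follows Barvinok [14]. Radhakrishnan, Sen and Venkatesh [15] use tensor powers and linear independence for set-membership lower bounds. Polynomial maps whose image contains all sparse vectors appear in identity testing [16]. Lemma 3.3 adapts these ideas to approximate fitting, vector outputs and side information.

## 6 Conclusion

We determined how much memory a hot-feature directory saves for polynomial embedding layers. On Zipf profiles, linear layers without one pay a factor of about $L$, however many hash functions they use. Layers of degree $r$ pay $\Theta(1+(dL)^{1/r}/d)$, which one row and $r-1$ scalar gates achieve.

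The model assumes independent targets and a directory determined by the importance ranking. It does not cover correlated targets or non-polynomial decoders such as ReLU networks. The sharp constants for $r\ge2$ remain open, as does the question of whether online training learns the gates.
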